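# Efficient Estimation of Social Interaction Models with Any Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a social interaction model with group fixed effects, the best instrument depends on those effects. Regularized two-stage least squares (2SLS) recovers this instrument under a source condition, which can fail when there are many small groups. This paper proposes a regularized GMM estimator that needs no source condition. Started from any root-$n$ consistent estimator, it is asymptotically normal for any number and sizes of groups. Under the conditions that justify regularized 2SLS, it is at least as precise. I also derive the local asymptotic minimax variance under normal errors and show that the estimator attains it without knowing the distribution of the group effects. This requires moments that are nonlinear in the estimated group effect. The gain over linear and quadratic moments can be arbitrarily large.

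## 1 Introduction

This paper asks how precisely the endogenous and contextual effects of Manski (1993) can be estimated when every group has its own fixed effect. The question is hardest with many small groups, because no fixed effect can then be estimated consistently.

Three approaches are in use. The first removes the fixed effects and uses a few characteristics of indirect friends as instruments (Bramoullé, Djebbari and Fortin, 2009).

The second approximates the best instrument $f$, which gives the variance $\sigma^2H^{-1}$ with $H=\lim f'f/n$. Liu and Lee (2010) add centrality instruments for each group and correct the resulting bias. They need the number of instruments, and hence of groups, to be $o(n)$. Tchuente (2019) instead regularizes the first stage with a parameter $\alpha$. His main result, Proposition 4, gives the limit $N(0,\sigma^2H^{-1})$ under a source condition when $\alpha\to0$ and $n\alpha^4\to\infty$.

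The third uses a quasi-likelihood. Lee, Liu and Lin (2010) use the likelihood of within-group deviations in row-normalized networks. Martellosio and Hillier (2020) remove the need for row normalization by recentering the profile score. Both allow small groups, but neither estimator is efficient in general, as shown below.

I strengthen Tchuente's result in three steps. Proposition 1 replaces his rate condition by a necessary and sufficient one. Proposition 2 gives an estimator that drops the source condition, allows any group sizes, and is at least as precise under his conditions. Proposition 3, the main result, finds the minimax variance under normal errors and shows that this estimator attains it. The minimax variance can lie on either side of $\sigma^2H^{-1}$. In star networks of ten people, it can be smaller than the variance of the within-group likelihood estimator by a factor above 4.8.

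Several ingredients come from earlier work. Efficiency of the conditional score in mixture models is due to Lindsay (1983). Bickel and Ritov (1987) and van der Vaart (1988) construct efficient estimators in such models, and Park, Sickles and Simar (2007) study dynamic panels. For identically distributed groups, that theory predicts the form of my efficient score. Products of within-group and between-group residuals appear in Ahn and Schmidt (1995), and regularized weighting matrices in Carrasco and Florens (2000). The contributions here are the explicit network bound, its proof for heterogeneous groups of arbitrary sizes, and an estimator that attains it while remaining valid for all bounded fixed effects. When the disturbance network is row-normalized or absent, the same estimator is also valid without normality.

Other recent papers address different questions. Kuersteiner, Prucha and Zeng (2023) gain efficiency by imposing random group effects. Niu and Xu (2026) allow unknown network weights. Hayes and Levin (2024) and Wang and Jadbabaie (2025) study designs in which root-$n$ rates fail. Such designs are outside the scope of this paper.

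Section 2 sets out the model and Section 3 the estimators. Section 4 treats efficiency, Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

## 2 The Model

There are $\bar r$ groups of sizes $m_r\ge2$, and $n=\sum_rm_r$. The outcomes of group $r$ satisfy
$$Y_r=\lambda W_rY_r+X_r\beta+\iota\gamma_r+\sigma(I-\rho M_r)^{-1}\varepsilon_r .$$
The sociomatrices $W_r,M_r$ and the regressors $X_r$, which include contextual variables, are nonrandom. The vector $\iota$ consists of ones and $\gamma_r$ is the group effect. Put $\delta=(\lambda,\beta')'$, $\theta=(\delta',\rho,\sigma)'$, $S=I-\lambda W$, $R=I-\rho M$ and $G=WS^{-1}$. If $M=0$, delete $\rho$ from $\theta$. Full-sample vectors are stacked and full-sample sociomatrices are block diagonal. I omit $r$ when working within one group. A family of matrices is *UB* if its absolute row and column sums are uniformly bounded.

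**Assumption 1.** The $\varepsilon_{ir}$ are i.i.d. with mean 0, variance 1 and $E|\varepsilon_{ir}|^p\le C$ for some $p\in(4,8]$.

**Assumption 2.** The true value $\theta_0$ lies in a fixed compact subset of the interior of a compact convex set $\Theta$, on which $\sigma>0$. The matrices $W,M,S^{-1},R^{-1}$ are UB uniformly on $\Theta$. The entries of $X$ are bounded and $|\gamma_r|\le\bar\gamma$.

The design, $\theta_0$, the effects and the error law may all change with $n$, so the results are uniform over them.

Within a group, define the following functions of $\theta$:
$$V=R(SY-X\beta)/\sigma,\quad \ell=R\iota/\sigma,\quad w=\|\ell\|,\quad u=\ell/w,\quad N=I-uu',$$
$$\eta=NV,\qquad \hat\gamma=u'V/w .$$
At the true value, $\eta=N\varepsilon$ is the within-group residual. The estimated group effect is $\hat\gamma=\gamma+\xi/w$, where $\xi=u'\varepsilon$.

Let $j$ index the coordinates of $\theta$, and let $F_j(\gamma)$ be the columns of
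$$F(\gamma)=\sigma^{-1}R\,[\,G(X\beta+\iota\gamma),\ X,\ 0,\ 0\,].$$
Put $B_\lambda=RGR^{-1}$, $B_\rho=MR^{-1}$, $B_\sigma=I/\sigma$, and $B_j=0$ for the coordinates of $\beta$. Finally, put
$$a_\lambda=NB_\lambda u,\quad a_j=0\ \ (j\ne\lambda),\qquad c_j=N(B_j+B_j')u,\qquad b_j=c_j-a_j .$$
Only $b_\lambda$ and $b_\rho$ can be nonzero. At the true value, $NF_j(\hat\gamma)=NF_j(\gamma)+\xi a_j$.

## 3 Estimation of the Network Model

### 3.1 The Scope of Regularized 2SLS

Let $J_r$ project on the orthogonal complement of $\iota$ and $M_r\iota$. Put $Z=(WY,X)$, $f=JR\,E(Z)$ and $H_n=f'f/n$. Let $Q_1,Q_2,\dots$ be nonrandom instruments with uniformly bounded entries and $JQ_k=Q_k$. Fix summable weights $\pi_k>0$.

Let $\nu_1\ge\nu_2\ge\dots$ be the positive eigenvalues of $n^{-1}\sum_k\pi_kQ_kQ_k'$, with orthonormal eigenvectors $\psi_i$. Then $\sum_i\nu_i\le C$. Put $P^\alpha=\sum_i\varpi_i\psi_i\psi_i'$, where

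- $\varpi_i=\nu_i^2/(\nu_i^2+\alpha)$ for Tikhonov regularization (T);
- $\varpi_i=1-(1-c\nu_i^2)^{1/\alpha}$ for Landweber–Fridman (LF), with $c>0$ fixed and $c\nu_1^2<1$;
- $\varpi_i=1\{i\le1/\alpha\}$ for principal components (PC).

With $\tilde R=I-\tilde\rho M$, Tchuente's estimator is $\hat\delta_R=(Z'\tilde R'P^\alpha\tilde RZ)^{-1}Z'\tilde R'P^\alpha\tilde RY$. Write $P_t=\sum_{\nu_i\ge t}\psi_i\psi_i'$.

**Condition SC.** $H_n\to H$, which is positive definite, and $\lim_{t\downarrow0}\limsup_n\|(I-P_t)f\|_F^2/n=0$.

Tchuente's source condition enters his proof through the bound $\|(I-P^\alpha)f\|_F^2/n=O(\alpha^{c'})$ for some $c'>0$. Taking T with $\alpha=t^2$ shows that this bound implies the second part of SC.

**Proposition 1.** *Suppose Assumptions 1–2 and SC hold, $\tilde\rho-\rho_0=O_p(n^{-1/2})$, $\alpha\to0$ and $\operatorname{tr}P^\alpha=o(n)$. Then $\hat\delta_R$ is consistent. Moreover, $\sqrt n(\hat\delta_R-\delta_0)/\sigma_0\to_dN(0,H^{-1})$ if and only if $\operatorname{tr}(P^\alpha B_\lambda)=o(\sqrt n)$. Both trace conditions hold if $n\alpha\to\infty$ for T and LF, or $n\alpha^2\to\infty$ for PC.*

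This is the analogue of results in Liu and Lee (2010) and Carrasco (2012). It shows that the real obstacle is SC.

To see how SC fails, let the $\gamma_r$ be independent with variances at least $c>0$. Let $\bar a_r$ be $J_rR_rG_r\iota/\sqrt{m_r}$, padded with zeros. These vectors are orthogonal and bounded, and $P_t$ has rank at most $C/t$. Hence
$$E\|(I-P_t)f\|_F^2\ge c\sum_r\|(I-P_t)\bar a_r\|^2\ge c\Big(\sum_r\|\bar a_r\|^2-C/t\Big).$$
The right side is of order $n$ when groups are of bounded size and the centrality variation $\|\bar a_r\|$ stays away from zero.

### 3.2 Estimation Using Regularized Moment Conditions

**Assumption 3.** A preliminary estimator $\tilde\theta\in\Theta$ satisfies $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

Under Tchuente's conditions, $(\hat\delta_R,\tilde\rho)$ is root-$n$ consistent. Otherwise one can use the first or third approach of Section 1. An estimator of $\sigma^2$ is $(n-\bar r)^{-1}\sum_r\|N_rR_r(S_rY_r-X_r\beta)\|^2$, evaluated at $(\tilde\delta,\tilde\rho)$.

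I use two types of moments. A *type I* moment is linear-quadratic:
$$\eta_r'(d_r+A_rV_r)-\operatorname{tr}(N_rA_r).$$
Here $d_r(\theta)$ is nonrandom with bounded entries, $A_r(\theta)$ is nonrandom and UB, and the same bounds hold for their first two derivatives. Such a moment has mean zero for every $\gamma_r$. I use
$$Q_{kr}'\eta_r\ \ (k\ge1),\qquad \eta_r'F_{jr}(\hat\gamma_r),\qquad \eta_r'B_{jr}\eta_r-\operatorname{tr}(N_rB_{jr}),\tag{1}$$
and any finite number of others may be added. Denote the sum of the last two by $q_{jr}$. It is the recentered profile score. When $W$ and $M$ are row-normalized, it is the score of Lee, Liu and Lin (2010).

For the second type, let $z_r\in[0,1]^d$ be any observed nonrandom group characteristics, and put $x_r=(\hat\gamma_r,\log w_r,z_r)$. Let $\varphi_k(x)=\exp(-\|x-x^k\|^2/2)$, where the points $x^k$ are dense in $\mathbb R^{d+2}$. Call a group *small* if $m_r\le\sqrt n$, and *large* otherwise. The *type II* moments are
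$$1\{r\in\mathcal G\}\,\varphi_k(x_r)\,b_{jr}'\eta_r,\qquad k\ge1,\quad j\in\{\lambda,\rho\}.\tag{2}$$
The set $\mathcal G$ consists of the small groups in which $M_r$ has constant row sums. If normal errors are assumed, it consists of all small groups.

These moments have mean zero because $E(\eta_r\mid\xi_r)=0$ for $r\in\mathcal G$. Under normality, $\eta_r$ and $\xi_r$ are independent. With constant row sums, $u_r$ is proportional to $\iota$, and exchangeability gives $E(\varepsilon_{ir}-\bar\varepsilon_r\mid\bar\varepsilon_r)=0$ for every error law.

List the moments in a fixed order and multiply the $k$th by $k^{-2}$. Collect the first $k_n$ in $g_r(\theta)$, where $k_n\to\infty$ at any rate. Put
$$\bar g=n^{-1}\sum_rg_r,\qquad D=-E\,\partial_{\theta'}\bar g(\theta_0),\qquad \Omega=n\operatorname{Var}\bar g(\theta_0).$$

Let $\hat D=-\partial_{\theta'}\bar g(\tilde\theta)$. Let $\hat\Omega$ be the positive semidefinite matrix nearest in Frobenius norm to $n^{-1}\sum_r\hat\Omega_r$. For a small group, $\hat\Omega_r=g_r(\tilde\theta)g_r(\tilde\theta)'$. For a large group, $\operatorname{Var}g_r$ is a known function of $\theta$, $\gamma_r$ and the error moments $\mu_3,\mu_4$, given by (A.2). To obtain $\hat\Omega_r$, evaluate it at $\tilde\theta$, $\hat\gamma_r(\tilde\theta)$ and the sample moments of the entries of $\eta(\tilde\theta)$, pooled over large groups.

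For a regularization parameter $\kappa>0$, the estimator and its estimated variance are
$$\hat\theta=\tilde\theta+\hat K\bar g(\tilde\theta),\qquad \hat K=\hat D'(\hat D\hat D'+\kappa\hat\Omega+\kappa^2I)^{-1},\qquad \hat\Psi=\hat K\hat\Omega\hat K'.$$
Throughout, $\tau_n=n^{2/p-1/2}$, $\kappa\to0$ and $\tau_n/\kappa^6\to0$. The choice $\kappa=1/\log n$ works for every $p$.

### 3.3 Consistency and Asymptotic Distribution

Define $K$ and $\Psi_n=K\Omega K'$ in the same way from $D$ and $\Omega$. For a fixed vector $v$, let
$$\Sigma_n(v)=\min_y\big\{y'\Omega y+\kappa\|y\|^2+\kappa^{-1}\|v-D'y\|^2\big\}.\tag{3}$$
The minimizer is $y=K'v$, so $v'\Psi_nv\le\Sigma_n(v)$.

**Proposition 2.** *Suppose Assumptions 1–3 hold, with any number and sizes of groups.*

1. *$\hat\Psi-\Psi_n\to_p0$. If $\Sigma_n(v)=O(1)$, then $\sqrt n\,v'(\hat\theta-\theta_0)\to_dN(0,\psi)$ along every subsequence on which $v'\Psi_nv\to\psi$.*
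2. *Suppose $H_n\to H$, positive definite, and either SC holds or $\bar r/n=o(\sqrt\kappa)$. Then for $v=(v_\delta',0,0)'$,*
$$\Sigma_n(v)\le\sigma_0^2\,v_\delta'H^{-1}v_\delta+o(1).$$

The requirement $\Sigma_n(v)=O(1)$ is a rank condition. It holds whenever $D'y=v$ for some bounded $y$, and then (3) gives $\Sigma_n(v)\le y'\Omega y+o(1)$. So $\hat\theta$ is at least as precise as any GMM estimator that uses a fixed subset of the moments and satisfies the usual rank condition. This covers the recentered profile score, for all bounded fixed effects and all error laws allowed above.

## 4 Efficiency

### 4.1 The Bound and Its Attainment

Let the errors be normal. Draw the effects independently of each other and of the errors, with $\gamma_r\sim\Pi_r$. The laws $\Pi_r$ may differ across groups and may be discrete or degenerate. Define
$$\zeta_r=E(\xi_r\mid\hat\gamma_r),\qquad \omega_r=w_r^2\,E\operatorname{Var}(\gamma_r\mid\hat\gamma_r),\qquad s_{jr}=q_{jr}+\zeta_r\,b_{jr}'\eta_r .$$
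The number $\omega_r\in[0,1]$ is the share of the sampling variance of $\hat\gamma_r$ that remains after optimal shrinkage. With $B^s=(B+B')/2$, Lemma 5 shows that $\mathcal I_n=n^{-1}\sum_rEs_rs_r'$ has entries
$$(\mathcal I_n)_{jk}=\frac1n\sum_r\Big\{E\,F_j(\gamma)'NF_k(\gamma)+2\operatorname{tr}(NB_j^sNB_k^s)+c_j'c_k-\omega\,b_j'b_k\Big\}_r.\tag{4}$$

**Assumption 4.** The errors are normal. At an interior reference value $\theta_*$ and reference laws $\Pi_r$ supported in $[-\bar\gamma+1,\bar\gamma-1]$, $\mathcal I_n$ converges to a positive definite matrix $\mathcal I$.

Let $\mathcal N_n(A)$ be the set of $(\theta,\Pi_1',\dots,\Pi_{\bar r}')$ such that $\|\theta-\theta_*\|\le A/\sqrt n$ and each $\Pi_r'$ can be coupled with $\Pi_r$ so that the draws differ by at most $n^{-1/5}$.

**Proposition 3.** *Suppose Assumptions 2 and 4 hold, and let $\|v\|=1$.*

1. *Every sequence of estimators $T_n$ satisfies*
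$$\liminf_{A\to\infty}\ \liminf_{n\to\infty}\ \sup_{\mathcal N_n(A)}E\min\{n(T_n-v'\theta)^2,\,4A^2\}\ \ge\ v'\mathcal I^{-1}v .$$
2. *Suppose also that $\Pi_r=\Pi(\cdot\mid z_r)$ for an unknown weakly continuous map $z\mapsto\Pi(\cdot\mid z)$, that $\mathcal G$ contains all small groups, and that $\max_rm_r=o(n\kappa^2)$. Along every sequence in $\mathcal N_n(A)$ for which Assumption 3 holds,*
$$\sqrt n(\hat\theta-\theta)\to_dN(0,\mathcal I^{-1}),\qquad \hat\Psi\to_p\mathcal I^{-1}.$$
*If Assumption 3 holds along all such sequences, $v'\hat\theta$ attains the bound in part 1.*

A risk under random effects is an average of risks under fixed effects, so part 1 also bounds the worst case over fixed effects. The restriction $\Pi_r=\Pi(\cdot\mid z_r)$ matters only for optimality, since Proposition 2 holds without it. With groups of bounded size, $z_r$ may encode the whole network and all the regressors.

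### 4.2 Comparison with Existing Estimators

Let $\mathcal I_n^L$ be (4) with $\omega_r$ replaced by $\omega_r^L=w_r^2\operatorname{Var}\gamma_r/(1+w_r^2\operatorname{Var}\gamma_r)$. With random effects, $D$ and $\Omega$ denote the matrices computed conditionally on the effects.

**Proposition 4.** *Suppose Assumptions 2 and 4 hold.*

1. *If $\mathcal I_n^L$ is nonsingular, $y'\bar g$ uses only type I moments and $y'ED=v'$, then $y'(E\Omega)y\ge v'(\mathcal I_n^L)^{-1}v$.*
2. *If $M=0$, the information for $\delta$ after eliminating $\sigma$ is $\sigma^{-2}EH_n+\Delta_ne_1e_1'$. Here $e_1$ is the first unit vector and*
$$\Delta_n=\frac2n\Big\|JG^sJ-\frac{\operatorname{tr}(JG)}{\operatorname{tr}J}J\Big\|_F^2+\frac1n\sum_r\frac{\|J_r(G_r+G_r')\iota\|^2-\omega_r\|J_rG_r'\iota\|^2}{m_r}.$$

Part 1 limits what linear and quadratic moments can achieve. For every nondegenerate $\Pi_r$ we have $\omega_r<\omega_r^L$, because the posterior mean of $\gamma_r$ is bounded and its best linear predictor is not.

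Part 2 compares the bound with the infeasible best instrument. If $W$ is symmetric, the $r$th summand is $(4-\omega_r)\|J_rG_r\iota\|^2/m_r\ge0$. Thus, for symmetric networks, the variation in centrality that defeats SC makes $\hat\lambda$ strictly more precise than the IV estimator that knows $f$.

## 5 Two Examples

Both examples have identical groups, no regressors, $M=0$, $\sigma=1$ and normal errors.

**Stars.** Each group has a center and $m-1\ge2$ leaves, and $W$ is row-normalized. Let $\lambda=0$ and let $\gamma_r=\pm1$ with equal probabilities. Contrasts among leaves have variance proportional to $\sigma^2$, and the center–leaves contrast has variance proportional to $\sigma^2/(1+\lambda)^2$. Their sample variances provide $\tilde\theta$.

Here $JW\iota=0$, the matrix $-JWJ$ is a projector of rank one, and $\|JW'\iota\|^2/m=(m-2)^2/(m-1)$. The information for $\lambda$ per group is therefore
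$$\frac{2(m-2)}{m-1}\Big\{1+(1-\omega)\frac{m-2}2\Big\}.$$
Estimating $\gamma_r$ by the sign of $\hat\gamma_r$ shows that $\omega\le4m\Phi(-\sqrt m)$, where $\Phi$ is the normal distribution function. In contrast, $\omega^L=m/(m+1)$. The table reports the factor in braces.

| Method | $m=10$ | Large $m$ |
|---|---|---|
| Within-group likelihood | 1 | 1 |
| Any linear and quadratic moments | at most 1.37 | below 3/2 |
| $\hat\theta$ | at least 4.87 | about $m/2$ |

**Directed pairs.** Let $m=2$, with $W_{12}=1$ and the other entries zero. Let $\gamma_r=\pm t$ with equal probabilities. Then $G=W$, $H=t^2/4$ and $\Delta_n=-\omega/8$. The information for $\lambda$ is
$$\tfrac14\operatorname{Var}E(\gamma\mid\hat\gamma)=\tfrac14t^2E\tanh^2(2t\hat\gamma)<H\min\{1,\,2t^2+4t^4\}.$$
No estimator has local minimax variance $\sigma^2H^{-1}$ here, and the ratio of the bound to $\sigma^2H^{-1}$ diverges as $t\to0$. Without SC, Tchuente's limit therefore cannot hold locally uniformly in general, whatever estimator is used.

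## 6 Conclusion

With many small groups, the variance associated with the best instrument is neither a lower bound nor always attainable. Under normal errors the correct benchmark is the inverse of (4), and a regularized GMM estimator attains it. The analysis assumes i.i.d. errors and a root-$n$ consistent starting value. Heteroskedasticity, efficiency under non-normal errors and the finite-sample choice of $\kappa$ are not treated.

## Appendix A: Summary of Notation

The symbol $\|\cdot\|_s$ denotes the $L^s$ norm, and $C$ is a generic constant. By Assumption 2, $w_r$ is of exact order $\sqrt{m_r}$ and $u_r$ has entries $O(m_r^{-1/2})$. Hence $N$ and $B_j$ are UB, $F(\gamma_r)$ has bounded entries, and $a_j,b_j,c_j$ have bounded norms. The same upper bounds hold for their derivatives in $\theta$. Direct differentiation gives
$$-\partial_j(V-\ell\gamma)=F_j(\gamma)+B_j(V-\ell\gamma),\qquad \partial_j\log|\det(RS/\sigma)|=-\operatorname{tr}B_j.\tag{A.1}$$

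Let $A^\circ$ be the vector of diagonal entries of $A$. The covariance of $d_1'\varepsilon+\varepsilon'A_1\varepsilon$ and $d_2'\varepsilon+\varepsilon'A_2\varepsilon$ is
$$d_1'd_2+2\operatorname{tr}(A_1^sA_2^s)+\mu_3(d_1'A_2^\circ+d_2'A_1^\circ)+(\mu_4-3)A_1^{\circ\prime}A_2^\circ.\tag{A.2}$$

I use four standard results.

- **Burkholder's inequality.** For martingale differences and $s\ge2$, $\|\sum\Delta_i\|_s^2\le C_s\sum\|\Delta_i\|_s^2$.
- **The von Bahr–Esseen (1965) inequality.** For independent centered variables and $1\le s\le2$, $E|\sum U_i|^s\le2\sum E|U_i|^s$.
- **The martingale central limit theorem** (Hall and Heyde, 1980, Chapter 3). If the conditional variances of a martingale difference array sum to $\psi+o_p(1)$ and $\sum E|\Delta_i|^s\to0$ for some $s>2$, then $\sum\Delta_i\to_dN(0,\psi)$.
- **The van Trees inequality** (Gill and Levit, 1995). In a smooth family with information $I(x)$ and prior density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, every estimator of $cx$ has Bayes squared error at least $c^2/\{EI(x)+\pi^2/a^2\}$.

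## Appendix B: Lemmas

**Lemma 1.** *Suppose SC holds. For each $\epsilon>0$ there is $\bar f$, a combination of a fixed number of the $Q_k$ with bounded coefficients, such that $\limsup\|f-\bar f\|_F/\sqrt n\le\epsilon$. The largest entry of $f$ is $o(\sqrt n)$ in absolute value, and $\|(I-P^\alpha)f\|_F=o(\sqrt n)$ as $\alpha\to0$.*

**Proof.** Put $\Gamma=\sum_{\nu_i\ge t}\nu_i^{-1}\psi_i\psi_i'f$. Then $P_tf=\sum_k\pi_kQ_k(Q_k'\Gamma/n)$ and $\|Q_k'\Gamma/n\|\le C/t$. Take $t$ small and then truncate the series to obtain $\bar f$. The second claim follows because $\bar f$ has bounded entries. The third follows because $0\le\varpi_i\le1$ and, for each scheme, $\varpi_i\to1$ uniformly over $\nu_i\ge t$. ∎

**Lemma 2.** *Let $L=d'\varepsilon+\varepsilon'A\varepsilon-\operatorname{tr}A$, with $\varepsilon\in\mathbb R^m$ as in Assumption 1.*

*(i) $EL^2\le C(\|d\|^2+\|A\|_F^2)$.*

*(ii) Suppose the entries of $d$ and the absolute row and column sums of $A$ are bounded by $\Lambda$. Then $L$ is a sum of $m$ martingale differences with $\|\Delta_i\|_{p/2}\le C\Lambda$. The sum of their conditional variances has variance at most $C\Lambda^4m$. Also $\|L\|_{p/2}\le C\Lambda\sqrt m$.*

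**Proof.** Part (i) follows from (A.2). For (ii), use the decomposition of Kelejian and Prucha (2001). With $T$ the strictly lower triangular part of $A+A'$, put
$$\Delta_i=\varepsilon_i(d+T\varepsilon)_i+A_{ii}(\varepsilon_i^2-1).$$
Minkowski's inequality bounds $\Delta_i$, and Burkholder's bounds $L$. The conditional variances sum to a constant plus $\|d+T\varepsilon\|^2+2\mu_3A^{\circ\prime}T\varepsilon$. Apply (i) to this form, using $\|T\|\le2\Lambda$. ∎

**Lemma 3.** *Under Assumptions 1–3, $\|D\|+\|\Omega\|\le C$ and*
$$\bar g(\tilde\theta)=\bar g(\theta_0)-D(\tilde\theta-\theta_0)+O_p(n^{-1}),\qquad \|\hat D-D\|+\|\hat\Omega-\Omega\|=O_p(\tau_n).$$
*This remains true for bounded random effects independent of the errors.*

**Proof.** I bound the unweighted entries uniformly in their indices and in the effects. Each bound is either in $L^1$ or pathwise with a common random factor. Summing against the weights $k^{-2}$ then gives Euclidean and Frobenius bounds that do not depend on $k_n$.

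*Derivatives.* Let $\Xi_r=1+\|\varepsilon_r\|/\sqrt{m_r}$, so that $E\Xi_r^p\le C$. The vector $V_r(\theta)$ and each of its derivatives equals a vector with bounded entries plus a UB matrix times $\varepsilon_r$. So a type I moment and its first two derivatives are forms as in Lemma 2(ii), with $\Lambda\le C$, plus constants of order $m_r$.

For type II, $b_j'\eta=b_j'V$ and its derivatives are bounded by $C\sqrt{m_r}\,\Xi_r$, and the derivatives of $x_r$ are bounded by $C\Xi_r$. The $i$th derivatives of the moment are therefore bounded by $C\sqrt{m_r}\,\Xi_r^{i+1}$ for $i=0,1,2$. Thus, for both types,
$$\|g_r(\theta_0)\|_{p/2}\le C\sqrt{m_r},\quad \operatorname{Var}\partial g_r(\theta_0)\le Cm_r,\quad \sup_\Theta|\partial^ig_r|\le Cm_r\Xi_r^{i+1}\ \ (i=1,2).$$
These inequalities bound $D$ and $\Omega$. With Taylor's theorem they give the expansion and $\hat D-D=O_p(n^{-1/2})$.

*Small groups.* Sums here run over small groups. We have
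$$n^{-1}\sum\|g_r(\tilde\theta)-g_r(\theta_0)\|^2=O_p\Big(n^{-2}\sum m_r^2\Big)=O_p(n^{-1/2}).$$
By Cauchy–Schwarz, replacing $\tilde\theta$ by $\theta_0$ changes $n^{-1}\sum\hat\Omega_r$ by $O_p(n^{-1/4})$, and $n^{-1/4}\le\tau_n$. By von Bahr–Esseen, the entries of $n^{-1}\sum(g_rg_r'-Eg_rg_r')$ have $L^{p/4}$ norm at most $Cn^{-1}(\sum m_r^{p/4})^{4/p}\le C\tau_n$.

*Large groups.* If there are any, they contain $n_L>\sqrt n$ individuals. Let $|x|_4=(n_L^{-1}\sum x_i^4)^{1/4}$ over these individuals. Since $\eta_r(\theta_0)-\varepsilon_r=-u_r\xi_r$, we have $E|\eta(\theta_0)-\varepsilon|_4^4\le C/n$. UB matrices are bounded in this norm, so
$$|\eta(\tilde\theta)-\eta(\theta_0)|_4\le C\|\tilde\theta-\theta_0\|(1+|\varepsilon|_4).$$
The estimates of $\mu_3,\mu_4$ are thus within $O_p(n^{-1/4})$ of the sample moments of $\varepsilon$. By von Bahr–Esseen, those are within $O_p(n_L^{4/p-1})=O_p(\tau_n)$ of $\mu_3,\mu_4$.

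There are at most $\sqrt n$ large groups, so $n^{-1}\sum m_r\{\hat\gamma_r(\tilde\theta)-\gamma_r\}^2=O_p(n^{-1/2})$ over them. By (A.2), $m_r^{-1}\operatorname{Var}g_r$ is quadratic in $\gamma_r$ and affine in $(\mu_3,\mu_4)$, with bounded coefficients that are Lipschitz in $\theta$. The error from large groups is therefore $O_p(\tau_n)$.

Finally, projecting on the positive semidefinite cone does not increase the Frobenius distance to $\Omega$. ∎

**Lemma 4.** *Under Assumptions 1–2, let $y$ be nonrandom with $\|y\|^2\le C/\kappa$ and $y'\Omega y\to\psi$. Then $\sqrt n\,y'\bar g(\theta_0)\to_dN(0,\psi)$.*

**Proof.** Form a martingale with one increment for each small group. For each large group use the $m_r$ increments of Lemma 2(ii), with $\Lambda=C(n\kappa)^{-1/2}$. The absolute moments of order $p/2$ sum to at most
$$C(n\kappa)^{-p/4}\Big(n+\sum_{\rm small}m_r^{p/4}\Big)\le C(\tau_n/\kappa)^{p/4}\to0.$$
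The sum of the conditional variances has mean $y'\Omega y$ and variance at most $C/(n\kappa^2)\to0$. The martingale central limit theorem applies. ∎

**Lemma 5.** *In the setting of Section 4, put*
$$s_j^0(\gamma)=\eta'F_j(\gamma)+\xi\,\eta'c_j+\eta'B_j\eta-\operatorname{tr}(NB_j).$$
*Then $s_j^0=q_j+\xi b_j'\eta$, $E(s^0\mid Y)=s$, and (4) holds. Moreover,*
$$D=n^{-1}\sum_rE(g_rs_r^{0\prime}\mid\gamma_r),\qquad ED=n^{-1}\sum_rE\,g_rs_r'.$$

**Proof.** The first identity follows from $NF_j(\hat\gamma)=NF_j(\gamma)+\xi a_j$. The variables $\eta,\xi,\gamma$ are independent, and observing $Y$ is equivalent to observing $(\eta,\hat\gamma)$. Hence $E(s^0\mid Y)=s$.

The linear, bilinear and centered quadratic parts of $s^0$ are uncorrelated, and they give the first three terms of (4). Conditioning on $Y$ subtracts $E(\xi-\zeta)^2b_j'b_k=\omega b_j'b_k$.

By (A.1), the likelihood score given $\gamma$ is
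$$\varepsilon'F_j(\gamma)+\varepsilon'B_j\varepsilon-\operatorname{tr}B_j=s_j^0+\xi u'F_j(\gamma)+(\xi^2-1)u'B_ju.\tag{B.1}$$
Differentiating $E_{\theta,\gamma}\,g(\theta)=0$ shows that $-E(\partial_jg\mid\gamma)$ is the conditional covariance of $g$ with (B.1). Both types of moments satisfy $E(g\mid\gamma,\xi)=0$, so the last two terms of (B.1) contribute nothing. This gives $D$. Averaging over $\gamma$ and conditioning on $Y$ gives $ED$. ∎

**Lemma 6.** *Suppose Assumptions 2 and 4 hold.*

*(i) $\mathcal I_n\to\mathcal I$ uniformly over $\mathcal N_n(A)$.*

*(ii) Under the conditions of Proposition 3(2), for each $\epsilon>0$ there is a fixed finite combination $\bar\zeta$ of the $\varphi_k$ such that, along sequences in $\mathcal N_n(A)$,*
$$\limsup_n n^{-1}\sum_rE\big[1\{r\in\mathcal G\}\bar\zeta(x_r)-\zeta_r\big]^2\le\epsilon^2 .$$

**Proof.** Let $\phi$ be the normal density. We have $\zeta_r=\mathcal Z(\hat\gamma_r,w_r,\Pi_r')$, where
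$$\mathcal Z(t,w,\Pi)=w\left\{t-\frac{\int\gamma\,\phi(w(t-\gamma))\,d\Pi(\gamma)}{\int\phi(w(t-\gamma))\,d\Pi(\gamma)}\right\}.$$
This function is jointly continuous when the laws on $[-\bar\gamma,\bar\gamma]$ carry the weak topology, in which they form a compact set. By dominated convergence, $\omega=1-E\zeta^2$ is continuous in $(w,\Pi)$.

(i) Over $\mathcal N_n(A)$, the first three terms of (4) change by $o(m_r)$ and $b_j'b_k$ changes by $o(1)$, uniformly in $r$. For groups with $m_r\le L$, $\omega_r$ changes by $o(1)$, by uniform continuity. There are at most $n/L$ other groups, and $\omega b_j'b_k$ is bounded. Let $L\to\infty$.

(ii) Jensen's inequality gives $E\zeta_r^4\le3$. Clipping $\zeta_r$ at $\pm T$ therefore has mean squared error at most $3/T^2$. Clip $\mathcal Z(t,w,\Pi(\cdot\mid z))$ at $\pm T$. Multiply it by a continuous, compactly supported function of $(t,\log w)$ that takes values in $[0,1]$ and equals one when $|t|,|\log w|\le L$. Call the product $\zeta^*$.

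If $x_r$ lies in this box, $\zeta^*(x_r)$ differs from the clipped $\zeta_r$ by $o(1)$, uniformly. The expected number of groups outside the box or outside $\mathcal G$ is at most $Cn(L^{-2}+e^{-2L})+\sqrt n$. Each contributes a squared error of at most $4T^2$. Choose $T$ large and then $L$ large.

It remains to approximate $\zeta^*$ uniformly. The span of the $\varphi_k$ is dense in $C_0(\mathbb R^2\times[0,1]^d)$. Indeed, a finite signed measure that annihilates them has zero convolution with a Gaussian, so its Fourier transform vanishes. ∎

## Appendix C: Proofs of Propositions

**Proof of Proposition 1.** Write $P=P^\alpha$ and $\Delta=\tilde\rho-\rho_0$. Then $P=JPJ$, $0\le P\le I$, and $P\tilde R$ annihilates the group effects. Also
$$\tilde R=(I-\Delta B_\rho)R,\qquad RZ=R\,E(Z)+\sigma B_\lambda\varepsilon e_1'.$$
For any nonrandom $A$ of bounded norm, $E\|P^{1/2}A\varepsilon\|^2\le C\operatorname{tr}P=o(n)$. With Lemma 1, this gives
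$$\hat H:=Z'\tilde R'P\tilde RZ/n=f'Pf/n+o_p(1)\to_pH.$$

Next, $\hat H\sqrt n(\hat\delta_R-\delta_0)/\sigma=Z'\tilde R'P(I-\Delta B_\rho)\varepsilon/\sqrt n$. By Cauchy–Schwarz, each term containing $\Delta$ is at most $|\Delta|n^{-1/2}O_p(\sqrt n)\,o_p(\sqrt n)=o_p(1)$. By Lemma 2(i), $\operatorname{Var}(\varepsilon'B_\lambda'P\varepsilon)\le C\operatorname{tr}P=o(n)$. By Lemma 1, $f'(I-P)\varepsilon=o_p(\sqrt n)$. Therefore
$$\hat H\sqrt n(\hat\delta_R-\delta_0)/\sigma=\frac{f'\varepsilon}{\sqrt n}+\sigma\frac{\operatorname{tr}(PB_\lambda)}{\sqrt n}e_1+o_p(1).$$
The first term converges to $N(0,H)$ by Lemma 1 and Lindeberg's theorem. This proves the equivalence. Consistency follows from $|\operatorname{tr}(PB_\lambda)|\le C\operatorname{tr}P$.

For T and LF, $\varpi_i\le\min(1,C\nu_i^2/\alpha)\le C\nu_i/\sqrt\alpha$, so $\operatorname{tr}P\le C/\sqrt\alpha$. For PC, $\operatorname{tr}P\le1/\alpha$. ∎

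**Proof of Proposition 2.** *Part 1.* The matrices inverted in $K$ and $\hat K$ are at least $\kappa^2I$. Lemma 3 gives $\|K\|=O(\kappa^{-2})$, $\|\hat K-K\|=O_p(\tau_n\kappa^{-4})$ and $\|\hat\Psi-\Psi_n\|=O_p(\tau_n\kappa^{-6})=o_p(1)$. With $y=K'v$, it also gives
$$\sqrt n\,v'(\hat\theta-\theta_0)=\sqrt n\,y'\bar g(\theta_0)+(v-D'y)'\sqrt n(\tilde\theta-\theta_0)+o_p(1).\tag{C.1}$$
By (3), $\|v-D'y\|^2\le\kappa\Sigma_n(v)\to0$ and $\|y\|^2\le\Sigma_n(v)/\kappa$. Apply Lemma 4.

*Part 2 under SC.* Take $\bar f$ from Lemma 1, with $\epsilon$ small. Since $\bar f_r'\ell_r=0$ for every $\theta$, we have $\bar f_r'\eta_r=\bar f_r'(V_r-\ell_r\gamma_r)$. By (A.1), the moments $\bar f'\eta/n$ have derivative matrix $[\bar f'f/(n\sigma),0,0]$. Their normalized variance is $\bar f'\bar f/n$. Combining them with coefficients $\sigma v_\delta'(\bar f'f/n)^{-1}$ gives a bounded $y$ with $D'y=v$ and
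$$y'\Omega y=\sigma^2v_\delta'H^{-1}v_\delta+O(\epsilon)+o(1).$$
Insert this $y$ in (3), let $n\to\infty$, and then let $\epsilon\to0$.

*Part 2 when $\bar r/n=o(\sqrt\kappa)$.* Use the moments $\eta'F_j(\hat\gamma)=\eta'F_j(\gamma)+\xi a_j'\eta$ for the coordinates of $\delta$. Let $H^*$ be the $\delta$ block of $n^{-1}\sum_rF_r(\gamma_r)'N_rF_r(\gamma_r)$. Since $N_r\ge J_r$, we have $H^*\ge H_n/\sigma^2$. The normalized variance of these moments is $H^*+o(1)$, because $E(\xi a_j'\eta)^2\le C$.

Their expected derivatives involve only the first two error moments, so they can be computed under normality. Lemma 5 then gives the derivative matrix $[H^*,0,0]+O(\bar r/n)$. Combining the moments with coefficients $v_\delta'H^{*-1}$ in (3) gives
$$\Sigma_n(v)\le v_\delta'H^{*-1}v_\delta+o(1)+O\{(\bar r/n)^2/\kappa\}.\qquad∎$$

**Proof of Proposition 3(1).** Fix $A$. Constants may depend on it. Let $h$ be the unit vector proportional to $\mathcal I^{-1}v$, and put $B_h=\sum_jh_jB_j$.

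*Step 1: a least favorable path.* The path shifts the effects and adds a little noise to them, so as to cancel the last two terms of (B.1). For $|x|\le A/\sqrt n$, let $\theta_x=\theta_*+xh$. In each group draw $\gamma^0\sim\Pi_r$ and an independent $\chi\sim N(0,1)$. Define
$$d=-u'F(\gamma^0)h/w,\qquad t(x)=C_1A/\sqrt n-2x\,u'B_hu,$$
with $u,F,w,B_h$ evaluated at $\theta_*$. The shift $d$ is bounded. Choose $C_1$ so that $t(x)\ge0$ in all groups. Put
$$\gamma^x=\gamma^0+xd,\qquad \gamma=\gamma^x+\sqrt{t(x)}\,\chi/w(\theta_x).$$

*Step 2: the score given $\gamma^0$.* From now on evaluate all functions of $\theta$ at $\theta_x$. Given $\gamma^0$, the vector $\varepsilon^*=V-\ell\gamma^x$ is $N(0,I+tuu')$. Write $\varepsilon^*=\eta+\sqrt{1+t}\,\xi u$, where $\xi$ is standard normal. Up to a constant, the conditional log density of $Y_r$ is
$$\log|\det(RS/\sigma)|-\tfrac12\log(1+t)-\tfrac12\|\varepsilon^*\|^2+\frac{t}{2(1+t)}(u'\varepsilon^*)^2 .$$
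By (A.1), its derivative in $x$ is
$$\varepsilon^{*\prime}\{F(\gamma^x)h+\ell d+B_h\varepsilon^*\}-\operatorname{tr}B_h+\frac{\dot t\,(\xi^2-1)}{2(1+t)}+\frac t{1+t}(u'\varepsilon^*)\,\partial_x(u'\varepsilon^*),$$
where $\dot t=dt/dx$.

Write $\approx$ for equality up to an $L^2$ error of $C\sqrt{m_r/n}$, uniformly in $r$ and $x$. We have $t=O(n^{-1/2})$ and $\|\partial_x(u'\varepsilon^*)\|_4\le C\sqrt{m_r}$. Within this error we may therefore drop the last term and replace $1+t$ by one, including in $\varepsilon^*$. By (B.1), the score is
$$\approx h's^0(\gamma^x)+\xi\{u'F(\gamma^x)h+wd\}+(\xi^2-1)\{u'B_hu+\dot t/2\}.$$
Both expressions in braces vanish at $x=0$ and are Lipschitz in $x$ with constant $C\sqrt{m_r}$. Hence the score is $\approx h's^0(\gamma^\dagger)$, where $\gamma^\dagger=\gamma^x/\sqrt{1+t}$.

*Step 3: the information.* The score of $Y_r$ is the conditional expectation of the preceding score given $Y_r$. Observing $Y_r$ is equivalent to observing $(\eta,\gamma^\dagger+\xi/w)$. By Lemma 5, the score of $Y_r$ is therefore $\approx h's_r$, computed at $\theta_x$ and the law of $\gamma^\dagger$.

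Since $|\gamma^\dagger-\gamma^0|=O(n^{-1/2})$, this configuration lies in $\mathcal N_n(A)$ for large $n$. Also $\|h's_r\|_2\le C\sqrt{m_r}$, so the approximation changes the total information by $O(\sqrt n)$. Lemma 6(i) gives $I(x)/n\to h'\mathcal Ih$ uniformly in $x$.

*Step 4: the risk.* Clip $T_n-v'\theta_*$ to $[-A/\sqrt n,A/\sqrt n]$. Then $n$ times its squared error as an estimator of $xv'h$ is at most the loss in the proposition. By van Trees, the Bayes risk for that loss is at least
$$\frac{(v'h)^2}{h'\mathcal Ih+\pi^2/A^2}-o(1).$$

Now replace each $\chi$ by $\chi1\{|\chi|\le\log n\}$. This changes the law of the sample by at most $2ne^{-(\log n)^2/2}\to0$ in total variation, and the loss is bounded. After the replacement, $|\gamma-\gamma^0|\le Cn^{-1/4}\log n$, so the path lies in $\mathcal N_n(A)$ for large $n$. The displayed bound thus applies to the supremum. As $A\to\infty$, it tends to $v'\mathcal I^{-1}v$. ∎

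**Proof of Proposition 3(2).** Fix a sequence in $\mathcal N_n(A)$. Each unweighted entry of $nD$ and $n\Omega$ is a sum of independent terms bounded by $Cm_r$. Hence
$$\|D-ED\|+\|\Omega-E\Omega\|=O_p\big(\sqrt{\max_rm_r/n}\,\big)=o_p(\kappa).\tag{C.2}$$

Take $\bar\zeta$ from Lemma 6(ii), with $\epsilon$ small. For large $n$, the vector with entries $q_{jr}+1\{r\in\mathcal G\}\bar\zeta(x_r)b_{jr}'\eta_r$ equals $Lg_r$, where $L$ is a fixed finite matrix padded with zeros. Because $\eta_r$ and $\hat\gamma_r$ are independent,
$$\limsup_n n^{-1}\sum_rE\|Lg_r-s_r\|^2\le C\epsilon^2 .$$
By Lemmas 5 and 6(i) and (C.2), both $LD$ and $L\Omega L'$ equal $\mathcal I+O(\epsilon)+o_p(1)$. Insert $y'=v'(LD)^{-1}L$ in (3). Since $\epsilon$ is arbitrary,
$$v'\Psi_nv\le\Sigma_n(v)\le v'\mathcal I^{-1}v+o_p(1).$$

For the reverse inequality take $y=K'v$. By (3), $\|y\|^2=O_p(1/\kappa)$ and $D'y=v+o_p(1)$. So (C.2) gives $y'ED=v'+o_p(1)$ and $y'(E\Omega)y=v'\Psi_nv+o_p(1)$. Lemma 5 and Cauchy–Schwarz give, for all vectors $y$ and $h$,
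$$\{y'(ED)h\}^2\le y'(E\Omega)y\cdot h'\mathcal I_nh .$$
Taking $h=\mathcal I^{-1}v$ shows that $v'\Psi_nv\to_pv'\mathcal I^{-1}v$.

Thus there are sets of effects, with probability tending to one, on which $\Sigma_n(v)$ is bounded and $v'\Psi_nv$ converges uniformly. Lemma 4 applies along every sequence from these sets. The leading term of (C.1) therefore converges to $N(0,v'\mathcal I^{-1}v)$, and the other terms are $o_p(1)$ as before.

The Cramér–Wold device gives joint convergence. Also $\hat\Psi-\Psi_n\to_p0$ as in Proposition 2. The loss is bounded and continuous, so convergence along every sequence gives attainment of the bound. ∎

**Proof of Proposition 4.** *Part 1.* Let $\zeta^L$ be the linear projection of $\xi$ on $(1,\hat\gamma)$. Then $E(\xi-\zeta^L)^2=\omega^L$. Put $s_j^L=q_j+\zeta^Lb_j'\eta$, so that $s_j^0-s_j^L=(\xi-\zeta^L)b_j'\eta$.

If $g$ is a type I moment or a coordinate of $s^L$, then $E(g\,b_j'\eta\mid\gamma,\xi)$ is affine in $\hat\gamma$. Hence $g$ is orthogonal to $s^0-s^L$. It follows that $n^{-1}\sum_rEs_r^Ls_r^{L\prime}=\mathcal I_n^L$ and, by Lemma 5, that $y'ED=n^{-1}\sum_rE\,y'g_rs_r^{L\prime}$. Cauchy–Schwarz in the direction $(\mathcal I_n^L)^{-1}v$ gives the claim.

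*Part 2.* When $M=0$, we have $N=J$, $u=\iota/\sqrt m$, $B_\lambda=G$, $b_\lambda=JG'u$ and $c_\lambda=J(G+G')u$. The only entries of (4) involving $\sigma$ that can be nonzero are
$$(\mathcal I_n)_{\sigma\sigma}=\frac{2\operatorname{tr}J}{n\sigma^2},\qquad (\mathcal I_n)_{\lambda\sigma}=\frac{2\operatorname{tr}(JG)}{n\sigma}.$$
The Schur complement of $(\mathcal I_n)_{\sigma\sigma}$ is the stated matrix. ∎
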